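# Nested Cycles and the Convergence Time of FIND-and-REVISE and HDP

Claude

*Autonomous unpublished manuscript*

## Abstract

FIND-and-REVISE and HDP solve stochastic shortest-path problems by updating states whose residual exceeds ε. The known bound on their number of iterations is proportional to 1/ε. We ask how this number actually grows on a fixed problem, starting from a non-negative, admissible and monotonic heuristic. We show first that FIND-and-REVISE with Bellman updates always stops within $O(\log^{\nu}(1/\epsilon))$ iterations, where ν measures the nesting of cycles in the transition graph. This is the exact worst case whenever the heuristic leaves one candidate action per state and strictly underestimates every value. Under the same two conditions, if HDP abandons each search at the first inconsistent state, its exact exponent can be read off Tarjan's stack in linear time. If HDP completes each search instead, the graph does not determine the exponent. Both versions take $\Theta(\log^k(1/\epsilon))$ passes, given strict underestimates, on every $k$-layer problem in which each action either advances one layer or, with positive probability, has no effect. Finally, on a corridor with $O(\log(1/\epsilon))$ states, both take $\Omega(1/\epsilon)$ passes, exponentially more than value iteration.

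## 1 Introduction

Heuristic search methods for Markov decision processes save work by updating only those states that the greedy policy can reach. Bonet and Geffner [2003a] captured this idea in the FIND-and-REVISE schema and bounded its number of iterations by

$$\epsilon^{-1}\sum_s\big(V^*(s)-h(s)\big). \tag{1}$$

Their algorithm HDP implements the schema with a depth-first search that turns back at inconsistent states and labels solved ones by the procedure of Tarjan [1972]. As far as we know, (1) is still the best general bound for both. Value iteration, in contrast, needs only $O(L)$ sweeps on a fixed problem, where $L=\ln(1/\epsilon)$. Does HDP behave like (1), or like value iteration?

In general it does neither. On a fixed problem, every instance of the schema stops within $O(L^{\nu})$ iterations, for an integer ν that depends only on the transition graph (Theorem 1). Suppose in addition that the heuristic leaves no choice of actions and is nowhere exact. We then find the exact exponent of every FIND procedure that scans the states in a fixed order (Theorem 2). The worst order attains ν, and the best attains the cycle rank of the graph.

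The published code of HDP has two readings, according to whether one disjunction is evaluated by short circuit. With the short circuit, and under the two conditions above, the exponent is the largest number of states simultaneously on Tarjan's stack that have an edge to themselves or to a state below them (Theorem 3). If the graph is strongly connected and has all loops, this is the number of states. For both readings, and with any choice of actions, we prove a lower bound that is tight on layered problems whose actions may fail (Theorem 4). Without the short circuit, two problems with the same graph can have different exponents (Theorem 5).

These exponents grow with the problem, and the effect is visible at ordinary accuracies. On a slippery corridor with 160 states and $\epsilon=10^{-6}$, HDP makes at least twenty million passes, whereas 640 sweeps of value iteration suffice (Theorem 6).

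## 2 Preliminaries

### 2.1 Model

A model has finitely many states and actions, a non-goal initial state $s_0$, absorbing cost-free goals, transition probabilities $P_a(t|s)$, and costs $c(a,s)>0$ at non-goal states. A goal is reachable from every state. Value functions vanish on goals, and $V^*$ is the optimal one. For the current function $V$, let

$$Q_V(a,s)=c(a,s)+\sum_tP_a(t|s)V(t),\qquad TV(s)=\min_aQ_V(a,s),\qquad R(s)=TV(s)-V(s).$$

An *update* of $s$ replaces $V(s)$ by $TV(s)$, and its *size* is the residual $R(s)$. A state is *consistent* if $R(s)\le\epsilon$.

Throughout, runs start from a heuristic with $0\le h\le V^*$ and $h\le Th$. Updates preserve these inequalities. Hence values never decrease, $0\le R(s)\le V^*(s)-V(s)$, and $R(s)$ can fall only when $s$ is updated. A *stretch* is a sequence of consecutive updates in a run. The *gain* of $s$ over a stretch is the increase in $V(s)$.

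An action with $Q_h(a,s)>V^*(s)$ never attains the minimum in $TV(s)$. For the analysis we delete such actions, and then all states unreachable from $s_0$. Let $X$ be the set of remaining non-goal states, and let $n=|X|$. The **transition graph** $D$ on $X$ has an edge $s\to t$ when $P_a(t|s)>0$ for a remaining action $a$. Loops count as cycles. We write $p$ for the least positive transition probability, and set $B=\max_{s\in X}V^*(s)$ and $H=B/c_{\min}$.

A state is *relevant* if it can be reached from $s_0$ by optimal actions. Some results use one or both of the following conditions.

- The heuristic is **strict** if $h(s)<V^*(s)$ for all $s\in X$. An example is $h=0$.
- The model is **choice-free** if one action remains at each state of $X$. All of $X$ is then relevant. This covers Markov chains. It also covers every model with unique optimal actions in which $\|V^*-h\|_\infty$ is below the least gap $Q_{V^*}(a,s)-V^*(s)$ of a non-optimal action.

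Except in Section 7, asymptotic notation refers to $\epsilon\to0$ with the model and heuristic fixed.

### 2.2 Algorithms

The *greedy graph* consists of the states reachable from $s_0$ by greedy actions, with ties broken in a fixed way. An iteration of FIND-and-REVISE finds an inconsistent state in this graph and performs a finite sequence of updates, including one at that state. The run stops when no such state exists.

HDP repeats *passes* until $s_0$ is labeled solved. A pass is a call DFS($s_0$), where DFS($s$) does the following.

1. If $s$ is a goal or is solved, return false.
2. If $s$ is inconsistent, update it and return true.
3. Otherwise $s$ *opens*. Go through the successors of its current greedy action in a fixed order, and call DFS on each one that has not opened in this pass.
4. If some call returned true, update $s$ and return true. Otherwise apply Tarjan's test to label a component as solved, and return false.

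The original code writes step 3 as *flag* := *flag* ∨ DFS($s'$). In **full HDP** all these calls are made. In **short-circuit HDP** the calls stop once one returns true.

We use the correctness of the labeling [Bonet and Geffner, 2003a]: solved states are consistent, and their greedy successors are solved or are goals. A pass makes at most $n^2+1$ updates. Every pass but the last, like every iteration of the schema, contains an update of size greater than ε.

### 2.3 Dynamic Programming

The *exits* of $U\subseteq X$ are the successors of its states that lie outside $U$. Let $V^U$ be the optimal value function when the states outside $U$ are made terminal, with terminal costs $V$. It is the limit of repeated sweeps over $U$ starting from $V$ [Bertsekas and Tsitsiklis, 1991], so $V\le V^U\le V^*$. The following estimates are of a standard kind.

**Lemma 1** *Let $V$ and $V'$ be the value functions at the start and end of a stretch.*

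*(a) If each exit of $U$ gains at most δ, then $V'\le V^U+\delta$ on $U$.*

*(b) If the stretch consists of $j$ blocks, each of which updates every state of $U$, then $V'\ge V^U-Be^{-j/H}$ on $U$.*

*(c) If the residuals of $V$ on $U$ are at most $r$, then $V^U-V\le Hr$ on $U$.*

*(d) If the greedy graph of $V$ has only consistent states, then $V^*(t)-V(t)\le H\epsilon/p^n$ for every relevant $t$.*

*(e) If $t$ is a successor of the action that is greedy at $s$ for $V'$, and $R'$ is the residual of $V'$, then*
$$V'(s)-V(s)\ge p\,\big(V'(t)-V(t)\big)-R'(s).$$

*Proof.* (a) A policy optimal for $V^U$ leaves $U$ with probability one, and its terminal cost rises by at most δ. So $V'\le V'^U\le V^U+\delta$ on $U$.

(b) Put $W=V^U$, and suppose the current function is at least $\theta W$, with $0\le\theta\le1$. Outside $U$ this holds for every such θ. An update of $s\in U$ gives it a value of at least
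$$\theta\,TW(s)+(1-\theta)c_{\min}\ge\big(\theta+(1-\theta)/H\big)W(s).$$
Starting from $\theta=0$, each block therefore multiplies $1-\theta$ by $1-1/H$.

(c) The claim is trivial if $r\ge c_{\min}$. Otherwise greedy actions satisfy $V(s)\ge(1-r/c_{\min})c(a,s)+\sum_tP_a(t|s)V(t)$ on $U$. Iterating shows that the greedy policy leaves $U$ with probability one, and that $V$ is at least $1-r/c_{\min}$ times its cost. That cost is at least $V^U$.

(d) The argument for (c), applied to the greedy graph, gives $V^*(s_0)-V(s_0)\le H\epsilon$. If an optimal action $a$ leads from $s$ to $t$, then
$$V^*(s)-V(s)\ge Q_{V^*}(a,s)-Q_V(a,s)\ge p\,(V^*(t)-V(t)).$$
Apply this along a simple path.

(e) For that action $a$, we have $V'(s)=Q_{V'}(a,s)-R'(s)$ and $V(s)\le Q_V(a,s)$. ∎

## 3 Find-and-Revise

A cycle needs about $L$ rounds of updates to converge. A run can be much longer if each round disturbs another cycle, which is made to converge before the next round begins. We now define how deeply this can be nested.

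Fix a linear order ≺ on a set of states. Let $D_v$ be the subgraph of $D$ induced by the states $u\preceq v$. Call $v$ **closing** if it lies on a cycle of $D_v$. Let $A(v)$ be the set of states that reach $v$ within $D_v$, including $v$. Note that $u\in A(v)$ implies $A(u)\subseteq A(v)$.

A **nest** is a sequence $w_1\prec\dots\prec w_k$ of closing states with $w_i\in A(w_{i+1})$ for all $i<k$. For an order on $X$, let $\nu(D,\prec)$ be the greatest length of a nest, and define
$$\nu(D)=\max_\prec\ \nu(D,\prec).$$
For example, if every state has a loop, then $\nu(D)$ is the greatest number of distinct states on a walk. Indeed, every nest lies on a walk, and the states of a walk form a nest when ordered by first visit.

**Theorem 1 (Upper Bound)** *In any model, let $0<\epsilon<B$ and $K=\lceil H\ln(nB/\epsilon)\rceil$. Every sequence of updates on $X$ starting from $h$ contains $O_n(K^{\nu(D)})$ updates of size greater than ε, where the constant depends only on $n$. In particular, FIND-and-REVISE and both versions of HDP stop within $O(L^{\nu(D)})$ iterations.*

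For $s\in U\subseteq X$, let $\nu(U,s)$ be the greatest length of a nest with $s\in A(w_1)$, over all orders on $U$, or 0 if there is none. Then $\nu(U,s)\le\nu(D)$. Since REVISE may make any number of small updates, the induction must also control their accumulated effect. Put $\eta=\epsilon/n$.

**Lemma 2** *Let $s\in U$, and let $I$ be a stretch over which each exit of $U$ gains at most δ. One can mark $O_n(K^{\nu(U,s)})$ updates of $I$ so that $s$ gains at most $\delta+|U|\eta$ over every unmarked substretch.*

*Proof.* We use induction on $|U|$. Let $D[U]$ be the subgraph induced by $U$.

*Case 1: $U=\{s\}$ and $s$ has no loop.* Mark the first update of $s$, if there is one. Just after it $V(s)=TV(s)$, and $TV(s)$ subsequently rises by at most δ.

*Case 2: $D[U]$ is strongly connected and has a cycle.* The last state $v$ in any order on $U$ is closing and has $A(v)=U$. Hence $\nu(U,s)\ge1$, and
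$$\nu(U,s)\ge1+\nu(U\setminus\{v\},s)\qquad\text{for all }v\in U\setminus\{s\}. \tag{2}$$

Divide $I$ into blocks, ending each as soon as it has updated every state of $U$. Mark the last update of each of the first $K$ complete blocks. By Lemma 1(a,b), $s$ gains at most $\delta+\eta$ after the $K$-th block.

At most $K$ other unmarked pieces remain, counting an incomplete final block if fewer than $K$ are complete. Each of these pieces omits some state $v\in U$. If $v=s$, there is nothing to do. Otherwise every exit of $U\setminus\{v\}$ gains at most δ over the piece, and we apply the induction hypothesis to that set. By (2), the total number of marks is $O_n(K^{\nu(U,s)})$.

*Case 3: $D[U]$ is not strongly connected.* Let $C$ be the strongly connected component of $s$. Let $F$ be the set of states outside $C$ that $s$ reaches in $D[U]$, and let $Y$ be the set of exits of $C$ that lie in $F$. Then $\nu(U,s)\ge\nu(C,s)$, and
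$$\nu(U,s)\ge\nu(C,s)+\nu(F,y)\qquad\text{for all }y\in Y. \tag{3}$$
To see this, list $C$ and then $F$, each in its maximizing order, followed by the rest of $U$. Every state of $C$ reaches $y$ within $C\cup\{y\}$, so the two nests concatenate.

Every exit of $F$ is an exit of $U$. Apply the induction hypothesis to $(F,y)$ for each $y\in Y$, and combine the marks. Over each resulting piece, every exit of $C$ gains at most $\delta+|F|\eta$. Now apply the induction hypothesis to $(C,s)$ on each piece. Between marks, $s$ then gains at most $\delta+(|F|+|C|)\eta$, and (3) bounds the number of marks. ∎

*Proof of Theorem 1.* For each $s$, apply Lemma 2 with $U=X$ and $\delta=0$. Every update of $s$ of size greater than $n\eta=\epsilon$ must be marked. ∎

## 4 Fixed Orders

Consider a choice-free model and an order ≺ on $X$. A run is **≺-ordered** if each iteration finds the first inconsistent state $v$ and makes at most $n$ updates, all within $A(v)$. Updating $v$ alone is the simplest case.

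**Theorem 2 (Exact Exponent)** *In a choice-free model with a strict heuristic, every ≺-ordered run has $\Theta(L^{\nu(D,\prec)})$ iterations.*

The lower bound rests on a counting lemma that we use again in Section 6. In it, certain moments between updates are designated as *settled* for a given state. Each application chooses the designation.

**Lemma 3** *Let $W_1,\dots,W_k$ be sets of states, and let $b$, $M$ and $0<q<1$ be constants independent of ε. Suppose that every update of a state $w\in W_j$ of size $y\ge M\epsilon$ has the following properties.*

*(i) No later moment is $w$-settled until $w$ has received a further update of size at least $qy$.*

*(ii) If $j\ge2$ and $w$ receives $b$ further updates, then some $w'\in W_{j-1}$ gains at least $qy$ over a stretch that starts with the given update and ends at a $w'$-settled moment before the last of those $b$ updates.*

*Then, for all sufficiently large ℓ, a stretch that ends at a $w$-settled moment and over which $w\in W_j$ gains at least $\epsilon e^\ell$ contains $\Omega(\ell^j)$ updates. The constants do not depend on ε.*

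*Proof.* We use induction on $j$. If the stretch has at least $e^{\ell/2}$ updates, we are done. Otherwise it contains an update of $w$ of size at least $\epsilon e^{\ell/2}$. Take ℓ so large that $e^{\ell/4}\ge M$. Repeated use of (i) then gives $m\ge\ell/(4\ln(1/q))$ updates of $w$ within the stretch, each of size at least $\epsilon e^{\ell/4}$. This proves the case $j=1$.

For $j\ge2$, apply (ii) to every $b$-th of these updates. We obtain at least $m/b-1$ disjoint substretches. Over each of them some $w'\in W_{j-1}$ gains at least $q\epsilon e^{\ell/4}\ge\epsilon e^{\ell/5}$, and each ends at a $w'$-settled moment. By induction each contains $\Omega(\ell^{j-1})$ updates. ∎

*Proof of Theorem 2, lower bound.* By strictness and Lemma 1(d), every state gains $\Omega(1)$ over the run. This settles the case of exponent zero. Otherwise take a longest nest $w_1,\dots,w_k$ and put $W_j=\{w_j\}$. Call a moment $w_j$-settled if all states $\preceq w_j$ are consistent. Let $b=n$, $M=2n/p^n$ and $q=p^n/2$.

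For (i), note that in a choice-free model an update of size $y$ leaves each predecessor with a residual of at least $py$ until that predecessor is updated. Follow a simple cycle through $w_j$ in $D_{w_j}$ backwards. Some state on it has residual at least $p^ny>\epsilon$ at every moment, until $w_j$ has received an update of at least that size.

For (ii), the last of the $n$ further updates belongs to a later iteration, which finds a state $\succeq w_j$. At the start of that iteration all states $\prec w_j$ are consistent, so this moment is $w_{j-1}$-settled. Apply Lemma 1(e) along a simple path from $w_{j-1}$ to $w_j$ in $D_{w_j}$. It shows that $w_{j-1}$ has gained at least $p^ny-n\epsilon\ge qy$.

The end of the run is $w_k$-settled. Lemma 3 with $\ell=L-O(1)$ gives $\Omega(L^k)$ updates, and hence $\Omega(L^k)$ iterations.

*Upper bound.* Call an iteration that finds $v$ a $v$-iteration. Its *parent* is the latest earlier iteration that found a state $\succ v$, if there is one. We first observe:

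(∗) After a $u$-iteration, as long as the states found are $\prec u$, all states found or updated lie in $A(u)$.

Indeed, all states $\prec u$ are consistent when the $u$-iteration begins. Those outside $A(u)$ have no successor in $A(u)$, so they stay consistent while only $A(u)$ is updated. Thus the next state $z\prec u$ to be found lies in $A(u)$, and its iteration updates only $A(z)\subseteq A(u)$. Induction proves (∗). In particular, if a $v$-iteration has a $u$-iteration as parent, then $v\in A(u)$.

Now consider the $v$-iterations with a given parent, or those with no parent. From the first to the last of them, only states of $U=\{z:z\preceq v\}$ are found or updated, so $V^U$ is unchanged. At the start of each, $v$ has the largest residual in $U$. By Lemma 1(c), each multiplies $V^U(v)-V(v)$ by at most $1-1/H$. This difference is at most $B$, and it exceeds ε whenever $v$ is found. So there are $O(L)$ such iterations.

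If $v$ is not closing, there is at most one. In that case $v$ has no successor in $A(v)$. By (∗), its residual stays zero after its update until a state $\succ v$ is found.

Following parents assigns to each iteration a sequence $v_1\prec\dots\prec v_m$ with $v_i\in A(v_{i+1})$. The closing members of this sequence form a nest. Each sequence therefore accounts for $O(L^{\nu(D,\prec)})$ iterations, and there are at most $2^n$ sequences. ∎

The *cycle rank* of a graph [Eggan, 1963] is 0 if the graph is acyclic. If the graph is strongly connected and has a cycle, it is one plus the least cycle rank obtainable by deleting a vertex. Otherwise it is the maximum over the strongly connected components.

**Corollary 1** *In a choice-free model with a strict heuristic, the longest run of FIND-and-REVISE has $\Theta(L^{\nu(D)})$ iterations. The smallest exponent of an ordered run is the cycle rank of $D$.*

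*Proof.* The first statement combines Theorems 1 and 2. For the second, we check that $\min_\prec\nu(D,\prec)$ obeys the recursion above. Acyclic graphs have no closing states. If $D$ is strongly connected with a cycle and $v$ is last, then $\nu(D,\prec)=1+\nu(D-v,\prec)$. In general, a nest of a component is a nest of $D$. Conversely, if the components are listed one after another in reverse topological order, every nest lies within one component. ∎

Thus, in these models, an adversary who chooses each update after inspecting the values achieves no larger exponent than one who commits to an order in advance.

## 5 Tarjan's Stack

Run Tarjan's algorithm once on $D$ from $s_0$, with the successor order of HDP and with no values or labels. Call a state *returning* if, just after it is pushed, it has an edge to a state on the stack, possibly itself. Let $\sigma(D)$ be the largest number of returning states that are on the stack together. One extra counter computes it in linear time.

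**Theorem 3 (Short-Circuit HDP)** *In a choice-free model with a strict heuristic, short-circuit HDP makes $\Theta(L^{\sigma(D)})$ passes.*

*Proof.* Let ≺ be the order in which Tarjan's search discovers the states. The solved states of HDP are consistent and closed under successors. Skipping them therefore changes neither the discovery order nor the search paths of the other states. A pass changes no value until it meets the first inconsistent state $v$. It then updates $v$ and its ancestors on the search path, all of which lie in $A(v)$, and ends. So the passes before the last form a ≺-ordered run. By Theorem 2, it remains to show that $\nu(D,\prec)=\sigma(D)$.

We claim that just after $v$ is pushed, the stack holds exactly $A(v)$. When a state is popped, everything reachable from it has been discovered. Hence states popped earlier cannot reach $v$. Conversely, every state on Tarjan's stack can reach the current search path. Follow such a route until it first meets that path. Successors of finished states have been discovered, so the route uses only discovered states. Continuing down the search path gives a route to $v$ within $D_v$. This proves the claim.

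A state $v$ is closing exactly when it has an edge into $A(v)$, so the closing states are the returning states. A nest ending at $v$ lies in $A(v)$, and is thus on the stack all at once. Conversely, if $u\prec w$ are on the stack together, then $u$ was there when $w$ was pushed, so $u\in A(w)$. The returning states on any stack therefore form a nest. ∎

If $D$ is strongly connected and has all loops, then $\sigma(D)=n$. If $D$ has no loops and every edge has its reverse, then $\sigma(D)=n-1$. In both cases $\sigma(D)=\nu(D)$, so short-circuit HDP has the worst exponent that any FIND procedure can have.

On a two-way path starting at $s_0$, each state makes at most one call to a non-goal state, and the two versions of HDP coincide. So full HDP, too, can need $\Theta(L^{n-1})$ passes on a graph without loops.

## 6 Full HDP

We now allow any number of actions. Call a state $s$ **sticky** if every remaining action has $P_a(s|s)>0$, as happens when actions may fail without effect. Let $d(t)$ be the least number of sticky states on a path from $s_0$ to $t$ in $D$, counting the endpoints.

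**Theorem 4 (Depth)** *In any model, let $t$ be a relevant sticky state with $h(t)<V^*(t)$. Both versions of HDP make $\Omega(L^{d(t)})$ passes.*

*In particular, suppose that $h$ is strict, that all states are sticky, and that $X$ splits into layers $X_1=\{s_0\},X_2,\dots,X_k$ such that every transition other than a loop advances one layer, the goals forming layer $k+1$. Then both versions make $\Theta(L^k)$ passes.*

The second statement covers, for instance, problems in which $k$ jobs must be completed in an order of the planner's choice and every attempt may fail.

**Lemma 4** *Fix $M_0\ge1$. In a run of either version of HDP, consider a stretch over which a sticky state $w$ gains at least $\epsilon e^\ell$ and at whose end $R(w)\le M_0\epsilon$. For sufficiently large ℓ, the stretch contains $\Omega(\ell^{d(w)})$ updates.*

*Proof.* We apply Lemma 3. Let $W_j$ be the set of sticky states with $d\ge j$, and call a moment $w$-settled if $R(w)\le M_0\epsilon$. Take $M=2nM_0/p^n$ and $q=p^n/2$.

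An update of size $y$ at a sticky state $w$ raises every $Q_V(a,w)$ by at least $py$. It therefore leaves $R(w)\ge py>M_0\epsilon$ until the next update of $w$. This proves (i).

For (ii), associate with each update of $w$ the path of calls that led to it. There are finitely many such paths, and a pass has at most $n^2+1$ updates. So for a large enough constant $b$, any $b$ further updates of $w$ include $n$ that lie in distinct later passes and share one call path $s_0=z_0,\dots,z_m=w$.

Since $d(w)\ge j\ge2$, this path has a last sticky state $w'=z_i$ before $w$. Extending a best path to $w'$ by $z_{i+1},\dots,z_m$ shows that $d(w)\le d(w')+1$. Hence $w'\in W_{j-1}$.

Measure gains from just before the given update. In the first of the $n$ passes, $z_{m-1}$ opens with $w$ as a greedy successor. By Lemma 1(e), it has then gained at least $py-\epsilon$. In the second pass, $z_{m-2}$ opens with $z_{m-1}$ as a greedy successor, and has gained at least $p(py-\epsilon)-\epsilon$. Continuing in this way, $w'$ opens in the $(m-i)$-th of these passes with a gain of at least $p^ny-n\epsilon\ge qy$. That moment is $w'$-settled and precedes the chosen update of $w$ in that pass. ∎

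*Proof of Theorem 4.* By Lemma 1(d), $t$ gains $\Omega(1)$ over the run and ends with $R(t)\le H\epsilon/p^n$. Lemma 4 gives $\Omega(L^{d(t)})$ updates, and hence as many passes up to a constant factor.

In the layered case, some state $t\in X_k$ is relevant, and $d(t)=k$. A nest has at most one state per layer, so Theorem 1 gives the matching upper bound. ∎

Theorem 3 has no counterpart for full HDP, as the following choice-free model shows. It has $h=0$, cost 4 at $u$, cost 1 elsewhere, and parameters $0<\alpha,\beta<1/4$. Successors are examined in the order listed, and any missing probability goes to the goal.

| state | successors and probabilities |
|---|---|
| $s_0$ | $u$ (1/2), $v$ (1/2) |
| $u$ | $u$ (1/2), $t$ (α), $x$ (α) |
| $v$ | $v$ (1/2), $x$ (β) |
| $x$ | $x$ (1/2), $t$ (1/2) |
| $t$ | $t$ (1/2) |

**Theorem 5 (Dependence on Probabilities)** *On this model, full HDP makes $\Theta(L^2)$ passes if $\beta\ge12\alpha$, and $\Theta(L^3)$ passes if $\beta\le\alpha/4$.*

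*Proof.* Here $d(t)=d(x)=2$ and $\nu(D)=3$, so the number of passes is $\Omega(L^2)$ and $O(L^3)$. The updates of $t$ have sizes $1,1/2,1/4,\dots$, and they stop once $t$ is consistent. After that, Lemma 2 with $U=X\setminus\{t\}$ and $\delta=0$ allows only $O(L^2)$ further passes.

Consider the passes from the second up to the last one that updates $t$. Each starts with no state of $X$ solved and with $R(s_0)=0$. Each calls $u$ and then $v$, once each. Say that a state is *blocked* if it is inconsistent when called.

Let $\rho_u,\rho_v$ be the residuals at the start of a pass and $\rho'_u,\rho'_v$ those at its end. Let $\Delta_x,\Delta_t$ be the gains over the pass. Each of $u$ and $v$ is updated at most once, and an update halves its residual. Therefore
$$\rho'_u\ge\tfrac12(\rho_u+\alpha\Delta_x+\alpha\Delta_t),\qquad\rho'_v\ge\tfrac12(\rho_v+\beta\Delta_x). \tag{4}$$
If $v$ is updated, this happens after all updates of $x$ in the pass, and the second inequality is an equality. If not, then $\rho'_v\le\epsilon$.

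*Case $\beta\ge12\alpha$.* When $u$ is blocked, $t$ can be called only from $x$, which is then updated by at least $\Delta_t/2$. Thus $\rho'_u\le\rho_u/2+3\alpha\Delta_x$, and (4) gives
$$\rho'_u-\rho'_v/2\le\tfrac12(\rho_u-\rho_v/2).$$
So after $O(L)$ consecutive passes with $u$ blocked, we have $\rho_u\le(\rho_v+\epsilon)/2$, and this persists while $u$ stays blocked. In such passes $\rho_v$ is halved whenever it exceeds ε. Hence $u$ opens within another $O(L)$ passes and updates $t$. All updates of $t$ thus occur within $O(L^2)$ passes.

*Case $\beta\le\alpha/4$.* Initially $\rho_u=4$ and $\rho_v=1$. By (4) and the remark following it, every pass preserves
$$\rho_v\le\epsilon+\rho_u/4. \tag{5}$$

We claim that for small ε, every pass that updates $t$ starts with $R(x)\le(1+4/\alpha)\epsilon$. Let pass $i$ update $t$. If $u$ is blocked in it, then $x$ opens on its only call, and the claim holds.

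Suppose instead that $u$ opens. Then $i\ge4$ for small ε, by (4). Call a pass *idle* if both $u$ and $v$ are blocked. An idle pass halves $\rho_u$ and $\rho_v$ and leaves $R(x)$ unchanged. If passes $i-2$ and $i-1$ were both idle, pass $i-2$ would start with $\rho_u\le4\epsilon$, and so with $\rho_v\le2\epsilon$ by (5). But then $v$ would not be blocked in pass $i-1$.

So let $j\in\{i-2,i-1\}$ be the last non-idle pass before $i$. It ends with $\rho'_u\le2\epsilon$, and (4) gives $\Delta_x+\Delta_t\le4\epsilon/\alpha$ for that pass. It calls $x$, whose residual at that moment is at most $\max(\epsilon,\Delta_x)$ and later rises by at most $\Delta_t$. This proves the claim.

There are $\Omega(L)$ passes in which $t$ gains at least $\sqrt\epsilon$. Between the starts of two consecutive such passes, $x$ gains $\Omega(\sqrt\epsilon)$, by the claim and Lemma 1(e). By Lemma 4, each of these stretches contains $\Omega(L^2)$ updates. The total is $\Omega(L^3)$. ∎

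## 7 The Corridor

When the model grows along with $\log(1/\epsilon)$, the powers of $L$ become a power of $1/\epsilon$. The *corridor* has states $1,\dots,n$, initial state 1, and goal $n+1$. Its one action has unit cost, advances one step with probability 1/2, and otherwise has no effect. Thus $V^*(i)=2(n+1-i)$.

We use the heuristic $h_{\min}$ from the experiments of Bonet and Geffner [2003a], which here is $h(i)=n+1-i$. All initial residuals are 1/2, and the bound (1) equals $n(n+1)/(2\epsilon)$.

**Theorem 6 (Separation)** *Let $0<\epsilon\le1/4$, $\lambda=\lceil\log_2(1/\epsilon)\rceil$ and $n\ge8\lambda$. On the corridor with this heuristic, both versions of HDP make at least $n/(8\epsilon)$ passes and at least $n^2/(48\epsilon)$ updates. Synchronous value iteration makes all states consistent in $4n$ sweeps.*

*Proof.* In both versions, each pass but the last finds the first inconsistent state $i$ and updates $i,i-1,\dots,1$. Let *era $f$* run from the first update of $f$ until just before the first update of $f+1$, or to the end of the run if $f=n$.

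We show by downward induction on $i\le f$ that every update of $i$ in era $f$ has size at most
$$2\epsilon+2^{-(f-i)-1}.$$
For $i=f$, the residual starts at 1/2 and only falls. For $i<f$ there are two cases.

- The update directly follows one of $i+1$. Then $i$ was consistent at the start of the pass, so the size is at most $\epsilon+\frac12(2\epsilon+2^{-(f-i)})$.
- State $i$ is the one found. Then $i+1$ has not changed since the previous update of $i$, which lies in the same era. The size is half the size of that update.

So from era $i+\lambda$ onwards, updates of $i$ have size at most $3\epsilon$.

Monotonicity gives $V(i)\le2+V(i+1)$ at all times. Hence $V(i)\le2\lambda+h(i+\lambda)=h(i)+\lambda$ before era $i+\lambda$. At termination, consistency gives $V(i)\ge2-2\epsilon+V(i+1)$, so $V(i)\ge h(i)+(n+1-i)/2$. Each state $i\le n-\lambda$ is therefore updated at least
$$\frac{(n+1-i)/2-\lambda}{3\epsilon}$$
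times. For $i=1$ this is at least $n/(8\epsilon)$, and a pass updates state 1 at most once. For each $i\le n/2+1$ it is at least $n/(24\epsilon)$, which gives the bound on updates.

After $4n$ synchronous sweeps, the error at any state is at most $n$ times the probability of fewer than $n$ successes in $4n$ fair trials. By Hoeffding's inequality this is at most $ne^{-n/2}\le2^{-n/8}\le\epsilon$. Residuals are no larger than errors. ∎

For $n=8\lambda$, the quantities $n$, $B$ and $H$ are all $O(\log(1/\epsilon))$. So the factor $\epsilon^{-1}$ in (1) cannot be improved for HDP to $\epsilon^{-\theta}$ with $\theta<1$, even at the price of a polynomial in $n$, $B$ and $H$.

## 8 Related Work

The schema, HDP and the bound (1) are due to Bonet and Geffner [2003a], who developed related algorithms in [Bonet and Geffner, 2003b; 2006]. The estimates in Lemma 1 belong to the standard theory of value iteration; see [Bertsekas and Tsitsiklis, 1991; Bonet, 2007; Hansen, 2011]. That theory measures progress in sweeps over all states. Theorem 1 needs no assumption about how often each state is updated.

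Steinmetz *et al.* [2016] treat turning back at inconsistent states as a design option and study it experimentally. Dai *et al.* [2011] identify long distances to the goal as a difficulty for heuristic search. On layered problems at accuracy $10^{-6}$, they found HDP so much slower than the other solvers that they omitted its timings. Theorems 4 and 6 exhibit a mechanism consistent with that report, although their random instances differ from our layered models.

The closest mathematical precedent known to us is the work of Chazelle [2019]. He proves a tight bound of order $\log^{n-1}(1/\epsilon)$ on the number of significant steps in an $n$-agent averaging system with a changing network. His lower bound lets a subsystem converge after each outer step, and the same idea underlies Lemma 3. Here the dynamics are Bellman updates, the exponent is found for each fixed graph, and the nesting arises in an existing algorithm without an adversary.

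For the push method of Andersen *et al.* [2006], which also has a classical $1/\epsilon$ bound, Wu *et al.* [2021] show that the first-in-first-out order gives a logarithmic one. Nested components and depth-first back edges govern iteration counts in program analysis [Kam and Ullman, 1976; Bourdoncle, 1993]. The subgraphs $D_v$ also underlie the elimination trees of Eisenstat and Liu [2005]. Nests differ from branches of those trees in requiring reachability in one direction only.

## 9 Summary

On a fixed problem, FIND-and-REVISE needs at most a power of $\log(1/\epsilon)$ iterations. For choice-free models with strict heuristics, we have determined that power for the worst FIND procedure, for every fixed order, and for short-circuit HDP, where it is a count on Tarjan's stack. For both versions of HDP we have also determined it on layered problems with sticky states and strict heuristics, and shown an exponential separation from value iteration.

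We have not determined the exact exponent for arbitrary models with competing actions, or for full HDP in general. Theorem 5 shows that an answer for full HDP must involve the transition probabilities.
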